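# Distributed Adaptive Quantization for Wireless Sensor Networks: The π/2 Limit under Local Overhearing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimation of a bounded parameter in Gaussian noise of known variance by $N$ sensors, each sending one bit to a fusion center (FC). Adaptive quantization (AQ) is known to attain $\pi/2$ times the variance of the sample mean when every sensor overhears all earlier bits, or when a common preliminary estimate is broadcast. We determine how much overhearing is needed. We allow arbitrary one-bit quantizers and shared randomness, and assume error-free links and a known network. For a fixed parameter range, the minimax mean-square error (MSE) attains the factor $\pi/2$ if and only if the number of bits overheard by a typical sensor tends to infinity, however slowly and whatever the topology. If all but a fraction $O(\ln d/d)$ of the sensors overhear at least $d$ bits, with $d$ large, the relative excess MSE is $O(\ln d/d)$. This order is optimal in every such network in which each bit is overheard $O(d)$ times. When each sensor overhears its $d$ immediate predecessors, the excess is $(\pi/2-1+o(1))\ln d/d$ as $N\to\infty$ and then $d\to\infty$.**

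***Index Terms*— Adaptive quantization, distributed estimation, minimax risk, overhearing, wireless sensor networks.**

## I. Introduction

In a wireless sensor network (WSN), a bit sent to the FC can also be picked up by other sensors, which may use it to tune their own quantizers. This overhearing costs no extra bandwidth. It is, however, limited by radio range and by the energy spent on listening, so a sensor in a large network hears only a small part of the traffic.

Consider $N$ sensors with observations

$$x_n=\theta+w_n,\qquad n=1,\ldots,N, \tag{1}$$

where the $w_n$ are i.i.d. zero-mean Gaussian with known variance $\sigma_w^2$, and $|\theta|\le B\sigma_w$ for a known $B\ge1$. The sensors transmit in order. Sensor $n$ overhears a prescribed set $\mathcal N_n\subseteq\{1,\ldots,n-1\}$ and sends

$$b_n=Q_n\big(x_n,\{b_k\}_{k\in\mathcal N_n},\omega\big)\in\{-1,1\}. \tag{2}$$

Here $Q_n$ is any measurable rule, and $\omega$ is shared randomness independent of the noise. All links are error-free. The FC knows $\omega$ and the sets $\mathcal N_n$, and receives all $N$ bits.

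With a fixed threshold, the estimation variance deteriorates rapidly as the threshold moves away from $\theta$ [1]. Fang and Li [2], [3] let every sensor overhear all earlier bits and place its threshold at the current maximum likelihood (ML) estimate. Their main result is that the Cramér–Rao bound (CRB) of this scheme is asymptotic to $\pi\sigma_w^2/(2N)$. Related ML recursions are analyzed in [4]. Kipnis and Duchi [5] showed that this constant is optimal among adaptive schemes, that it is attained in MSE, and that one round of adaptation already gives the same asymptotic variance. Kumar and Vatedka [6] extended the two-round result to unknown variance.

In all of these schemes, some group of bits reaches almost every sensor, directly or through a broadcast. Schemes without interaction attain the optimal order [7], [8], but those results do not give the constant $\pi/2$. Networks in which each node sees only some of its predecessors have been studied for hypothesis testing [9], [10].

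In this paper, we replace full overhearing by a condition that is both necessary and sufficient. We give an AQ scheme for arbitrary networks, with a finite-$N$ bound on its worst-case MSE. We also prove lower bounds for all rules of the form (2). The bounds match in order for nearly regular networks of large degree, and we find the leading constant for the line network. To our knowledge, these are the first such results for general overhearing patterns.

Section II recalls AQ with full overhearing. Section III presents the new scheme and the bounds, and Section IV contains examples and discussion. The proofs are in the appendices.

## II. AQ with Full Overhearing

By scaling, we take $\sigma_w=1$ from now on. Let $w$ denote a standard Gaussian variable, with density $\phi$ and distribution function $\Phi$. The bit $\operatorname{sgn}(x_n-\tau)$ has Fisher information

$$G(\tau;\theta)=\frac{\phi^2(\tau-\theta)}{\Phi(\tau-\theta)\Phi(\theta-\tau)},$$

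whose maximum is $2/\pi$, at $\tau=\theta$. In [2], the thresholds $\tau_n$ approach $\theta$, which gives $N\,\mathrm{CRB}_{\rm AQ}\to\pi/2$.

That scheme requires sensor $n$ to reconstruct the threshold behind every bit it hears. Under local overhearing this is generally impossible, because those thresholds depend on bits that sensor $n$ did not hear. Moreover, a sensor whose threshold equals $\theta$ sends a fair coin, which by itself tells its neighbors nothing. Some efficiency must therefore be spent on informing other sensors.

To measure this cost, we define the *penalty* $\Pi$ of a network by

$$\inf_{\{Q_n\},\,\hat\theta}\ \sup_{|\theta|\le B}E(\hat\theta-\theta)^2=\frac{\pi}{2N}(1+\Pi). \tag{3}$$

We also write

$$d_n=|\mathcal N_n|,\qquad \alpha_d=\frac1N\#\{n:d_n<d\},\qquad \kappa=\frac\pi2-1 .$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

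## III. AQ with Local Overhearing

Suppose that most sensors overhear $d$ bits. One could reserve a fraction $\epsilon$ of them as fixed-threshold pilots. A rough count then gives a penalty $\epsilon+1/(\epsilon d)$, which is at best of order $d^{-1/2}$. Instead, we multiply each bit by a random sign that depends on the threshold. The FC can undo this operation at no cost. A neighbor can correlate with the signs to test on which side of a given point $\theta$ lies.

### A. AQ via Scrambled Thresholds

Fix a large integer $d$, let $A=2\cdot10^6$, and set

$$\Delta=\Big\lfloor\sqrt{d/(A\ln d)}\Big\rfloor^{-1},\qquad N_0=d+\lceil N\Delta^2+A\ln B\rceil. \tag{4}$$

The first $N-N_0$ sensors work modulo $d$, on the circular grid $\Gamma=\{0,\Delta,\ldots,d-\Delta\}$. Let $\|u\|$ be the distance from $u$ to $d\mathbb Z$, and let $q(u)=\operatorname{sgn}\sin(2\pi u/d)$, with $\operatorname{sgn}0=1$.

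The shared randomness gives each sensor $k$ an independent *code*, consisting of the following independent variables:

- uniform signs $s_k(t)$, $t\in\Gamma$;
- uniform signs $h_k(0),\ldots,h_k(d-1)$, extended periodically to $\mathbb Z$;
- $V_k$ uniform on $[0,1)$, and $U_k$ uniform on $\{-1,0,\ldots,4\}$.

For the last $N_0$ sensors, the $h_k(j)$ are instead independent for all $j\in\mathbb Z$.

A sensor either *searches*, or *tracks* a reference point $T_k\in\Gamma$:

$$\begin{aligned}
\text{search:}\quad&b_k=h_k(\lfloor x_k+V_k\rfloor),\\
\text{track:}\quad&b_k=s_k(\tau_k)\,y_k,\qquad y_k=q(x_k-\tau_k),\qquad \tau_k=T_k+U_k\Delta .
\end{aligned} \tag{5}$$

Let $\mathcal I=\{n\le N-N_0:d_n\ge d\}$. Sensors outside $\mathcal I$ always search. A sensor $n\in\mathcal I$ uses a fixed set $\mathcal K_n\subseteq\mathcal N_n$ of size $d$, and computes for $t\in\Gamma$

$$S_n(t)=\frac1d\sum_{k\in\mathcal K_n}b_k\big[s_k(t)+\psi_k(t)\big], \tag{6}$$

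where

$$\psi_k(t)=\tfrac12\big[h_k(\lfloor t+V_k\rfloor+1)-h_k(\lfloor t+V_k\rfloor-1)\big].$$

If some $t\in\Gamma$ satisfies

$$S_n(t)>\gamma\quad\text{and}\quad S_n(t+3\Delta)<-\gamma,\qquad\gamma\triangleq\Delta/50, \tag{7}$$

then sensor $n$ tracks, with $T_n$ equal to the first such $t$. Otherwise it searches.

Several ingredients are known. The search quantizer and the adjacent-cell difference $\psi_k$ appear in Miao's non-adaptive estimator [8]. Periodic quantizers with a separate localization step are used by Cai and Wei [7]. Correlation with random signs is the device of the count sketch [11]. The new feature is that the test (7) is rarely passed at a wrong location, *whatever the states of the overheard sensors*. Errors therefore do not accumulate along the network.

### B. Estimator at the FC

Let $f_0(u)=\frac12[(1-|u-1|)_+-(1-|u+1|)_+]$ and $f(u)=\sum_{j\in\mathbb Z}f_0(u+jd)$. Define

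$$\mu(u)=E\,q(u+w),\qquad g(u)=E f(u+w),\qquad g_0(u)=Ef_0(u+w).$$

The FC first forms a preliminary estimate $\tilde\theta$ from the last $N_0$ bits. On the grid $\Gamma_0=\frac1{12}\mathbb Z\cap[-B-1,B+1]$, it computes

$$S_0(t)=\frac1{N_0}\sum_{k>N-N_0}b_k\psi_k(t).$$

With $\gamma_0=1/360$, it finds the first pair $t,\,t+\frac14\in\Gamma_0$ such that $S_0(t)>\gamma_0$ and $S_0(t+\frac14)<-\gamma_0$, and sets

$$\tilde\theta=t+\arg\min_{0\le u\le1/4}|S_0(t)-g_0(u)|. \tag{8}$$

If there is no such pair, it sets $\tilde\theta=0$.

Next, the FC repeats each sensor's computation, and so recovers $\tau_n$ and $y_n$ for every tracking sensor. Let $\mathcal A$ be the set of tracking sensors with $\|\tau_n-\tilde\theta\|\le5\Delta$, and let $N_*=|\mathcal I|-N/d$. If $|\mathcal A|<N_*$, the FC outputs $\hat\theta=\tilde\theta$. Otherwise it outputs

$$\hat\theta=\arg\min_{|t-\tilde\theta|\le\Delta}\Big|\sum_{n\in\mathcal A}\big[y_n-\mu(t-\tau_n)\big]\Big|. \tag{9}$$

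### C. MSE Bounds

*Proposition 1:* There are absolute constants $c_0,C>0$ with the following property. For every network, every $B\ge1$ and every integer $d\ge2$ such that

$$\rho\triangleq\alpha_d+\frac{\ln d}{d}+\frac{\ln B}{N}\le c_0,$$

the above scheme satisfies

$$\sup_{|\theta|\le B}E(\hat\theta-\theta)^2\le\frac{\pi}{2N}(1+C\rho). \tag{10}$$

In particular, $\Pi\le C\rho$.

*Proof:* See Appendix A. ■

The bound involves neither the depth nor the connectivity of the network. The next result shows that none of the three terms of $\rho$ can be removed in general. For the first term, consider a network in which a fraction $\alpha_d$ of the sensors overhear nothing.

*Proposition 2:* For every network and every $B\ge1$,

$$\Pi\ge\frac cN\sum_{n=1}^N4^{-d_n}-\frac{16}N\qquad\text{and}\qquad \Pi\ge\min\Big\{1,\frac{\ln B-C}{N}\Big\}. \tag{11}$$

If every bit is overheard by at most $D$ sensors, where $D\ge3$, then also

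$$\Pi\ge\kappa\,\frac{\ln D-\ln\ln D-C}{D}-\frac{16}{N}. \tag{12}$$

*Proof:* See Appendix B. ■

The need for order $\ln B$ bits is already known [7]. Together, the two propositions give our main conclusion.

*Corollary 1:*

(i) Consider any sequence of networks with $N\to\infty$, $B\ge1$ and $\ln B=o(N)$. Then $\Pi\to0$ if and only if $\alpha_d\to0$ for every fixed $d$.

(ii) Fix $L\ge1$. Suppose that every bit is overheard at most $Ld$ times, and that $\alpha_d+(\ln B)/N\le L(\ln d)/d$. If $d$ is sufficiently large in terms of $L$, then

$$c_L\frac{\ln d}{d}\le\Pi\le C_L\frac{\ln d}{d},$$

where $c_L,C_L>0$ depend only on $L$.

*Proof:* If $\alpha_d\to0$ for every $d$, then (10) gives $\limsup\Pi\le C(\ln d)/d$ for every large $d$, while (11) gives $\liminf\Pi\ge0$. Conversely, (11) gives $\Pi\ge c4^{-d}\alpha_d-16/N$. This proves (i). In (ii), $\alpha_d<1$ forces $N>d$, and the claim follows from (10) and (12). ■

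For the line network, we can also identify the leading constant.

*Proposition 3:* Fix $B\ge1$ and $d\ge3$, and let $\mathcal N_n=\{k\ge1:n-d\le k<n\}$. Then

$$\kappa\,\frac{\ln d-\ln\ln d-C}{d}\le\liminf_{N\to\infty}\Pi\le\limsup_{N\to\infty}\Pi\le\frac{\kappa\ln d+C_B}{d}, \tag{13}$$

where $C_B$ depends only on $B$. The upper bound is achieved by deterministic threshold rules.

*Proof:* See Appendix C. ■

Thus the constant $\kappa=\pi/2-1$ in (12) cannot be increased.

## IV. Examples and Discussion

Throughout this section, $B$ is fixed.

*Full overhearing.* Here $\alpha_d=d/N$ for $d\le N$. Corollary 1(i) recovers the limit of [2], for the minimax MSE in place of the CRB. The same limit holds if sensor $n$ overhears only about $\ln\ln n$ earlier bits, selected in any prescribed way.

*Layered networks.* Take at least $d$ layers of equal size, and join consecutive layers by arbitrary $d$-regular bipartite graphs. No three sensors are mutually linked, so there are no large fully connected clusters in which to run the scheme of [2]. Corollary 1(ii) still gives a penalty of exact order $(\ln d)/d$.

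*Widely heard bits.* Let $\lfloor\sqrt N\rfloor$ sensors use threshold $0$. Let the next $d$ sensors overhear them and send a $d$-bit description of the resulting estimate. All remaining sensors overhear only these $d$ bits and use the described value as their threshold. Inequality (24) below, applied to the first group and then conditionally to the last, gives $\limsup_N\Pi\le C_B4^{-d}$. Hence the order $4^{-d_n}$ in (11) is sharp, and Corollary 1(ii) needs its restriction on how often a bit is overheard.

We have not optimized the constants in Proposition 1, and the value of $A$ is far too large for practical use. We have not determined the leading constant for general regular networks, the exact order when the $d_n$ vary widely, or the effect of link errors.

## Appendix A: Proof of Proposition 1

The first $d$ sensors overhear fewer than $d$ bits, so $\alpha_d<1$ implies $\alpha_d\ge d/N$. Taking $c_0$ small, we may therefore assume

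$$d\ge100,\qquad \frac{A\ln d}{d}\le\Delta^2\le\frac{4A\ln d}{d},\qquad\Delta\le\frac1{24},\qquad \frac{N_0}{N}\le C\rho\le\frac14 .$$

*Lemma 1:* The functions $\mu$ and $g$ are odd, $d$-periodic, and nonnegative on $[0,d/2]$. The function $g_0$ is odd and nonnegative on $[0,\infty)$. For $|u|\le1/4$,

$$g'(u)\ge\frac1{10},\qquad g_0'(u)\ge\frac1{10},\qquad \mu'(u)\ge\sqrt{\frac2\pi}\Big(1-\frac{u^2}2-\frac1d\Big)\ge\frac12. \tag{14}$$

*Proof:* Up to null sets, $q$ and $f$ are odd about both $0$ and $d/2$, and nonnegative in between. For $u\in[0,d/2]$, view $u+w$ as the position at time $1$ of a Brownian motion started at $u$. By reflection, paths that hit $\{0,d/2\}$ contribute zero to $\mu(u)$ and $g(u)$. The other paths contribute a nonnegative amount. The same argument, with the single barrier $0$, applies to $g_0$.

Since $g'(u)=Ef'(u+w)$,

$$g'(0)\ge\tfrac12\big[P(|w|<1)-P(1<|w|<2)-P(|w|>d-2)\big]>0.205 .$$

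Also $|g''(u)|=|E\,wf'(u+w)|\le\frac12E|w|<0.4$. Both estimates hold for $g_0$ as well, which proves the first two bounds in (14).

Finally, $\mu'(u)=2\sum_j(-1)^j\phi(u-jd/2)$. The terms alternate and decrease on each side of $j=0$. Hence $\mu'(u)\ge2\phi(u)-4\phi(d/2-1)$, which implies the last bound. ■

Call a tracking sensor $k$ *correct* if $\theta-T_k\in(0,3\Delta)$ modulo $d$, and *wrong* otherwise. A searching sensor is neither correct nor wrong. A correct sensor has $\|\tau_k-\theta\|\le4\Delta$.

*Lemma 2:* Every $n\in\mathcal I$ is correct with probability at least $1-3d^{-3}$.

*Proof:* Let $\mathcal F_k$ be generated by the observations and codes of sensors $1,\ldots,k$. The mode of sensor $k$ and its reference $T_k$ are $\mathcal F_{k-1}$-measurable. Its observation and code are independent of $\mathcal F_{k-1}$. Distinct signs in a code are uncorrelated, and for fixed $x$ and $t$,

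$$P\big(\lfloor x+V_k\rfloor\equiv\lfloor t+V_k\rfloor \bmod d\big)=(1-\|x-t\|)_+ .$$

Therefore, for $k\le N-N_0$ and $t\in\Gamma$,

$$E\big\{b_k[s_k(t)+\psi_k(t)]\,\big|\,\mathcal F_{k-1}\big\}=
\begin{cases}g(\theta-t),&k\text{ searches},\\
P(\tau_k=t\,|\,\mathcal F_{k-1})\,\mu(\theta-t),&k\text{ tracks}.\end{cases} \tag{15}$$

Let $\bar S_n(t)$ be the average of (15) over $k\in\mathcal K_n$. Let $\mathcal E_n$ be the event that $|S_n(t)-\bar S_n(t)|\le\gamma$ for all $t\in\Gamma$. The summands in (6) lie in $[-2,2]$, and $|\Gamma|\le d^2$. The Azuma–Hoeffding inequality gives

$$P(\mathcal E_n^c)\le2d^2e^{-d\gamma^2/8}\le2d^{\,2-A/20000}\le d^{-3}.$$

We first show that sensor $n$ is not wrong on $\mathcal E_n$. By Lemma 1 and (15), $\bar S_n(t)\ge0$ when $\theta-t\in[0,d/2]$ modulo $d$, and $\bar S_n(t)\le0$ when $\theta-t\in[-d/2,0]$ modulo $d$. This holds whatever the states of the overheard sensors. On $\mathcal E_n$, any $t$ satisfying (7) has $\bar S_n(t)>0>\bar S_n(t+3\Delta)$. This forces $\theta-t\in(0,3\Delta)$ modulo $d$.

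Thus every sensor is wrong with probability at most $d^{-3}$. By Markov's inequality, more than half of $\mathcal K_n$ is wrong with probability at most $2d^{-3}$.

It remains to show that sensor $n$ tracks if $\mathcal E_n$ holds and at most half of $\mathcal K_n$ is wrong. Choose $t_-\in\Gamma$ with $\theta-t_-\in[\Delta,2\Delta)$ modulo $d$, and put $t_+=t_-+3\Delta$. For a correct sensor $k$,

$$t_--T_k\in\{-\Delta,0,\Delta\},\qquad t_+-T_k\in\{2\Delta,3\Delta,4\Delta\}.$$

Such a sensor uses each of $t_\pm$ with conditional probability $1/6$. By (14), expression (15) at $t_-$ is at least $\Delta/12$ for every correct or searching sensor. It is nonnegative for a wrong sensor. Hence $\bar S_n(t_-)\ge\Delta/24>2\gamma$, and likewise $\bar S_n(t_+)<-2\gamma$. So $t_-$ satisfies (7). ■

*Lemma 3:* The preliminary estimate satisfies

$$E(\tilde\theta-\theta)^2\le\frac{Cd}N,\qquad E\big[(\tilde\theta-\theta)^2;\,|\tilde\theta-\theta|>\Delta\big]\le\frac{C}{Nd}. \tag{16}$$

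*Proof:* As in (15), $S_0(t)$ is an average of $N_0$ independent variables in $[-1,1]$ with mean $g_0(\theta-t)$. Let $\mathcal E_0$ be the event that $|S_0(t)-g_0(\theta-t)|\le\gamma_0$ on all of $\Gamma_0$. Put $c_1=\gamma_0^2/4$, so that $c_1A\ge3$.

We have $|\Gamma_0|\le49B$, $|\tilde\theta-\theta|\le3B$ and $N_0\ge A\ln B$. Hoeffding's inequality gives

$$E\big[(\tilde\theta-\theta)^2;\mathcal E_0^c\big]\le CB^3e^{-2c_1N_0}\le Ce^{-c_1N_0}.$$

On $\mathcal E_0$, Lemma 1 shows that the grid point with $\theta-t\in[\frac1{12},\frac16)$ passes the FC's test. It also shows that every point passing the test lies in $(\theta-\frac14,\theta)$. This interval contains at most three grid points. Let $\zeta$ be the maximum of $|S_0(t)-g_0(\theta-t)|$ over them. By (8) and (14), $|\tilde\theta-\theta|\le\min\{\frac14,10\zeta\}$ on $\mathcal E_0$.

Since $E\zeta^2\le3/N_0$ and $N_0\ge N\Delta^2\ge N/d$, the first bound follows. Since $P(10\zeta>\Delta)\le6e^{-N_0\Delta^2/200}$, the second expectation in (16) is at most $Ce^{-c_1N_0\Delta^2}$. Finally, $N_0\Delta^2\ge A\ln d+N/d^2$, so

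$$e^{-c_1N_0\Delta^2}\le d^{-3}\cdot\frac{d^2}{c_1N}.\qquad ■$$

We now bound the MSE on three events. Note that $\tilde\theta$ is independent of $\mathcal F_{N-N_0}$, because the last $N_0$ sensors ignore what they overhear.

*Case 1: $|\tilde\theta-\theta|>\Delta$.* Here $|\hat\theta-\theta|\le2|\tilde\theta-\theta|$. By (16), this event contributes at most $C/(Nd)$.

*Case 2: $|\tilde\theta-\theta|\le\Delta$ and $|\mathcal A|<N_*$.* Every correct sensor belongs to $\mathcal A$, so more than $N/d$ sensors of $\mathcal I$ are not correct. The latter event is independent of $\tilde\theta$. By Lemma 2 and Markov's inequality, it has probability at most $3d^{-2}$. Since $\hat\theta=\tilde\theta$, the contribution is again at most $C/(Nd)$.

*Case 3: $|\tilde\theta-\theta|\le\Delta$ and $|\mathcal A|\ge N_*$.* Put

$$F(t)=\sum_{n\in\mathcal A}\mu(t-\tau_n),\qquad M=\sum_{n\in\mathcal A}\big[y_n-\mu(\theta-\tau_n)\big].$$

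On the interval $|t-\tilde\theta|\le\Delta$, which contains $\theta$, we have $\|t-\tau_n\|\le6\Delta$ for $n\in\mathcal A$. By (14), $F'\ge N_*\sqrt{2/\pi}\,(1-19\Delta^2)$ there. The value $F(\hat\theta)$ is the projection of $\sum_{n\in\mathcal A}y_n$ onto the image of this interval under $F$. Hence $|F(\hat\theta)-F(\theta)|\le|M|$.

Given $\tilde\theta$, both $\tau_n$ and the event $\{n\in\mathcal A\}$ are determined by $\mathcal F_{n-1}$ and $U_n$. Thus $M$ is a sum of martingale differences with variances at most $1$, and $EM^2\le N$.

Adding the three contributions,

$$E(\hat\theta-\theta)^2\le\frac{\pi N}{2N_*^2(1-19\Delta^2)^2}+\frac C{Nd}.$$

Since $N_*\ge N(1-\alpha_d-1/d)-N_0\ge N(1-C\rho)$ and $\Delta^2\le C\rho$, this proves (10) for $c_0$ small enough. ■

## Appendix B: Proof of Proposition 2

The van Trees inequality is used for quantized data in [5], [12], and mutual-information bounds on the Bayes risk are developed in [13]. We link the two through the following lemma. It shows that a bit can inform other sensors only by giving up Fisher information.

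For a measurable $Q:\mathbb R\to\{-1,1\}$, let $m(\theta)=EQ(\theta+w)$. Define the relative loss of Fisher information

$$\ell(\theta)=1-\frac\pi2\cdot\frac{m'(\theta)^2}{1-m(\theta)^2},$$

with $\ell=1$ if $Q$ is constant almost everywhere. A sign with mean $m$ has entropy $\ln2-K(m)$, where

$$K(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}.$$

*Lemma 4:* For every $Q$,

$$\ell(\theta)\ge2\kappa K(m(\theta))\quad\text{for all }\theta, \tag{17}$$

$$\ell(\theta)+\ell(\theta')\ge c(\theta-\theta')^2\quad\text{for all }\theta,\theta'\in[-1,1]. \tag{18}$$

*Proof:* Both claims are immediate for constant $Q$, since $2\kappa\ln2<1$. Otherwise $|m|<1$, and we write $m=2\Phi(z)-1$. Then

$$m'=E[wQ(\theta+w)]\le E|w+z|-zm=2\phi(z).$$

Applying this also to $-Q$ gives $|m'|\le2\phi(z)$. Hence $\ell\ge1-e^{-z^2}/(1-m^2)$.

As a function of $m$, $z$ solves $dz/dm=\sqrt{\pi/2}\,e^{z^2/2}$. Its Maclaurin series $\sqrt{\pi/2}\,(m+\pi m^3/12+\cdots)$ therefore has nonnegative coefficients. By Pringsheim's theorem, it converges for $|m|<1$. The differential equation also gives $\frac{d^2}{dm^2}e^{-z^2}=\pi(z^2-1)$. Hence

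$$e^{-z^2}=1-\frac\pi2m^2+\sum_{k\ge2}\beta_km^{2k},\qquad\beta_k\ge0,\quad\beta_2=\frac{\pi^2}{24},\quad\beta_3=\frac{\pi^3}{360}.$$

Letting $m\uparrow1$ shows that $\sum_{k\ge2}\beta_k=\kappa$. Division by $1-m^2$ now yields

$$1-\frac{e^{-z^2}}{1-m^2}=\sum_{k\ge1}\Big(\sum_{i>k}\beta_i\Big)m^{2k}\ge\kappa m^2+0.159m^4+0.073m^6 .$$

On the other hand, $K(m)\le m^2/2+m^4/12+(\ln2-7/12)m^6$, so

$$2\kappa K(m)\le\kappa m^2+0.096m^4+0.126m^6 .$$

Since $m^4\ge m^6$, this proves (17).

For (18), let $\epsilon_\theta=\operatorname{sgn}m'(\theta)$ and

$$\delta(\theta)\triangleq\sqrt{2/\pi}-|m'(\theta)|=\int|x-\theta|\,\phi(x-\theta)\big[1-\epsilon_\theta Q(x)\operatorname{sgn}(x-\theta)\big]dx .$$

By (17), $m^2\le2\ell$. Therefore $\sqrt{\pi/2}\,|m'|=\sqrt{(1-\ell)(1-m^2)}\ge1-3\ell$, and so $\delta\le3\ell$.

Take $\theta<\theta'$ in $[-1,1]$. The brackets in the integrals for $\delta(\theta)$ and $\delta(\theta')$ are nonnegative.

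- If $\epsilon_\theta=\epsilon_{\theta'}$, they sum to $2$ on $(\theta,\theta')$. This gives $\delta(\theta)+\delta(\theta')\ge\phi(2)(\theta'-\theta)^2/2$.
- Otherwise, they sum to $2$ on $[2,3]$. This gives $\delta(\theta)+\delta(\theta')\ge2\phi(4)$.

Either case implies (18). ■

Fix any scheme, and give $\theta$ the prior density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$, where $a=1$ or $a=B$. Let $W_n=(\{b_k\}_{k\in\mathcal N_n},\omega)$. Let $m_n$ and $\ell_n$ be the functions $m$ and $\ell$ of the quantizer $Q_n(\cdot,W_n)$, and put

$$\lambda_n=E\,\ell_n(\theta),\qquad\bar\lambda=\frac1N\sum_n\lambda_n .$$

The van Trees inequality [14] states that the Bayes MSE is at least the reciprocal of the sum of the average Fisher information of the data and the Fisher information of the prior. It applies here because the likelihood is smooth and the prior vanishes at $\pm a$. Given $\omega$, the scores of successive bits are martingale differences. The average Fisher information is thus $2N(1-\bar\lambda)/\pi$, and that of the prior is $\pi^2/a^2\le\pi^2$. The worst-case MSE $R$ of the scheme therefore satisfies

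$$R\ge\frac1{2N(1-\bar\lambda)/\pi+\pi^2}\ge\frac\pi{2N}\Big(1+\bar\lambda-\frac{16}N\Big). \tag{19}$$

For any set $\mathcal S$ of sensors, let $W=(\{b_k\}_{k\in\mathcal S},\omega)$. The chain rule, the fact that conditioning reduces entropy, and (17) give

$$\begin{aligned}
I(\theta;W)&\le\sum_{k\in\mathcal S}\big[\ln2-H(b_k\,|\,\theta,\omega,b_1,\ldots,b_{k-1})\big]\\
&=\sum_{k\in\mathcal S}EK(m_k(\theta))\le\sum_{k\in\mathcal S}\min\Big\{\ln2,\frac{\lambda_k}{2\kappa}\Big\}.
\end{aligned} \tag{20}$$

Since the Gaussian law maximizes entropy for a given variance,

$$E\operatorname{Var}(\theta|W)\ge ca^2e^{-2I(\theta;W)}. \tag{21}$$

Take $a=1$, and let $\theta'$ be a conditionally independent copy of $\theta$ given $W_n$. Taking expectations in (18) yields $\lambda_n\ge cE\operatorname{Var}(\theta|W_n)$. By (20) and (21),

$$\lambda_n\ge c\,4^{-d_n},\qquad\lambda_n\ge c\exp\Big(-\frac1\kappa\sum_{k\in\mathcal N_n}\lambda_k\Big). \tag{22}$$

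The first inequality and (19) prove the first part of (11).

Suppose that every bit is overheard at most $D$ times. Then $\sum_n\sum_{k\in\mathcal N_n}\lambda_k\le DN\bar\lambda$. Averaging the second inequality in (22) and using convexity gives $\bar\lambda\ge ce^{-D\bar\lambda/\kappa}$. Thus $v=D\bar\lambda/\kappa$ satisfies $ve^v\ge cD$. Either $v\ge\ln D$, or $e^v\ge cD/\ln D$. In both cases $v\ge\ln D-\ln\ln D-C$, and (19) gives (12).

Finally, take $a=B$ and let $\mathcal S$ contain all sensors. Then (20) and (21) give $R\ge cB^2e^{-N\bar\lambda/\kappa}$. Either $R>\pi/N$, or $N\bar\lambda\ge2\kappa\ln B-C\ge\ln B-C$. With (19), this proves the second part of (11). ■

## Appendix C: Proof of Proposition 3

The lower bound is (12) with $D=d$. In the rest of this appendix, constants may depend on $B$, and all bounds are uniform in $|\theta|\le B$.

Let $\mu_0(u)=2\Phi(u)-1$. Consider bits $b_i=\operatorname{sgn}(x_i-\tau_i)$, where each $\tau_i\in[-B,B]$ is determined by earlier bits. Define

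$$\hat\theta_j=\arg\min_{|t|\le B}\Big|\sum_{i\le j}[b_i-\mu_0(t-\tau_i)]\Big|,\qquad M_j=\sum_{i\le j}[b_i-\mu_0(\theta-\tau_i)]. \tag{23}$$

The martingale $M_j$ has bounded increments, with $EM_j^2\le j$ and $EM_j^4\le Cj^2$. The projection argument of Appendix A and the mean value theorem give

$$|\hat\theta_j-\theta|\le\frac{|M_j|}{\sum_{i\le j}\mu_0'(\xi-\tau_i)}$$

for some $\xi$ between $\theta$ and $\hat\theta_j$. Since $\mu_0'(u)^{-2}=\frac\pi2e^{u^2}$, Jensen's inequality yields

$$(\hat\theta_j-\theta)^2\le\frac{\pi M_j^2}{2j^2}\cdot\frac1j\sum_{i\le j}e^{(\xi-\tau_i)^2}.$$

In particular, $|\hat\theta_j-\theta|\le C|M_j|/j$. Replacing $\xi$ by $\theta$ therefore changes the last average by at most $C|M_j|/j$. With $Y_j=j^{-1}\sum_{i\le j}e^{(\theta-\tau_i)^2}$, we obtain

$$E(\hat\theta_j-\theta)^4\le\frac C{j^2},\qquad E(\hat\theta_j-\theta)^2\le\frac{\pi}{2j^2}E[M_j^2Y_j]+\frac C{j^{3/2}}. \tag{24}$$

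Divide the line into blocks of $d$ consecutive sensors. Within each block, run the following variant of the recursion in [2]: set $\tau_1=0$ and $\tau_{j+1}=\hat\theta_j$, using only the bits of that block.

By (24), $E(\tau_i-\theta)^4\le C/i^2$. Since $e^{u^2}\le1+Cu^2$ for $|u|\le2B$, the Cauchy–Schwarz inequality gives $E[M_j^2Y_j]\le j+C\ln(2j)$. Thus $E(\tau_{j+1}-\theta)^2\le\pi/(2j)+Cj^{-3/2}$, and

$$v\triangleq\frac1d\sum_{i=1}^dE(\tau_i-\theta)^2\le\frac{(\pi/2)\ln d+C}{d},\qquad\frac1d\sum_{i=1}^dE(\tau_i-\theta)^4\le\frac Cd .$$

The FC applies (23) to all $j=d\lfloor N/d\rfloor$ bits in the complete blocks. For $|u|\le2B$, we have $\mu_0(u)^2\ge2u^2/\pi-Cu^4$ and $e^{u^2}\le1+u^2+Cu^4$. Hence

$$EM_j^2\le j\Big(1-\frac{2v}\pi+\frac Cd\Big),\qquad EY_j\le1+v+\frac Cd .$$

The blocks are independent, so $\operatorname{Var}Y_j\le Cd/j$. By the Cauchy–Schwarz inequality, $E[M_j^2Y_j]\le EM_j^2\,EY_j+C\sqrt{dj}$. Substituting in (24), with $d$ fixed and $N\to\infty$,

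$$\frac{2N}{\pi}E(\hat\theta_j-\theta)^2\le1+\Big(1-\frac2\pi\Big)v+\frac Cd+o(1)\le1+\frac{\kappa\ln d+C}{d}+o(1).$$

This proves (13). ■
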